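\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}
\title{Polyhedral d.c.\ optimization with few function evaluations:\\ the optimal approximation exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a polyhedral d.c.\ problem, one component is given by linear inequalities, while the other may be available only through evaluations. We determine how well such problems can be solved in polynomial time with few evaluations. Given a projection $K\subseteq\R^n$ of a polytope, with encoding length $N$ and Minkowski asymmetry $s$, we compute $O(n)$ points of $K$. For every concave objective, the best of them is at least as good as all points of a copy of $K$ shrunk by the factor $O((sn^3\log N)^{1/4})$. Under the randomized exponential time hypothesis the exponents of $n$ and $s$ are optimal, even if $2^{n^\delta}$ evaluations are allowed. With unlimited time the optimal factor is about $\sqrt{sn}$. For components that grow like norms, the recession cone test for the existence of solutions has optimal approximation exponent $3/4$, in primal as well as in dual form.
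\end{abstract}

\section{Introduction}

A d.c.\ program with one polyhedral component can be treated as a concave minimization problem over a polyhedron, see \cite{LW,CLW}. Vom Dahl and L\"ohne \cite{DL} developed this into a complete procedure. It first decides the existence of an optimal solution by comparing recession cones and then calls a concave minimization solver.

Let $g$ and $h$ be convex functions. We study the problems
\begin{equation}\label{DC}\tag{DC}
\min_{x\in\dom g}\,[g(x)-h(x)]
\end{equation}
and, for a concave function $f$ and a polytope $K\subseteq\R^n$,
\begin{equation}\label{CM}\tag{ConcMin}
\min_x f(x)\quad\text{s.t.}\quad x\in K.
\end{equation}
If $g$ is polyhedral with bounded domain, \eqref{DC} takes the form \eqref{CM} with $f(x,r)=r-h(x)$ and $K$ a truncation of $\epi g$. Conversely, \eqref{CM} is the case of \eqref{DC} in which $g$ is the indicator function of $K$. As in the cited articles, the polyhedral part is given by a \emph{P-representation}
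\[
K=\{x\in\R^n\mid \exists u:\ A_1x+A_2u\ge a\}.
\]
Its data are rational and have encoding length $N$. The function $f$ can only be evaluated.

The method of \cite{LW} evaluates $f$ at all vertices, and a main point of \cite{CLW,DL} is to compute only some of them. We ask what can be guaranteed by a small number of points chosen in polynomial time. A concave function may be constant except near a single vertex, so a guarantee cannot refer to objective values alone. For $\lambda\ge1$ we call a pair $(x,c)\in K\times K$ a \emph{$\lambda$-solution} of \eqref{CM} if
\[
f(x)\le f(z)\qquad\text{for all } z\in c+\lambda^{-1}(K-c).
\]
The algorithm may choose the center $c$. For $\lambda=1$ this is global optimality.

The answer depends on the \emph{Minkowski asymmetry} of $K$. This is the least $s$ for which $K$ contains a translate of $-K/s$. One always has $1\le s\le n$. For $\log N=n^{o(1)}$ and polynomially many evaluations in $n$, we obtain the following optimal factors, up to arbitrarily small powers of $n$.
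\begin{center}
\begin{tabular}{lll}
running time & optimal $\lambda$ & lower bound holds\\ \hline
unlimited & $s^{1/2}n^{1/2}$ & unconditionally\\
polynomial in $N$ & $s^{1/4}n^{3/4}$ & under rETH
\end{tabular}
\end{center}
Here rETH is the randomized form of the exponential time hypothesis \cite{IP}: no randomized algorithm with error at most $1/3$ decides 3-SAT with $m$ variables in time $2^{o(m)}$. The second row is the main result. Its proof also shows that the existence test of \cite{DL}, for functions that grow like norms, has optimal approximation exponent $3/4$.

The closest earlier work is by Eisenbrand, Rothvoss, Russo and Skorupinski \cite{ERRS} on containment of convex bodies. If both bodies are given by oracles, the factor $O(n/\log n)$ follows from the sampling method of Nasz\'odi \cite{Nas}, and they prove that it is optimal even for symmetric bodies. If the inner body is an explicit zonotope, they obtain the optimal factor $\Theta(\sqrt{n/\log n})$. Our results place general P-representations strictly between these two cases. Every symmetric body has an $O(\sqrt n)$-approximation with few vertices, see \cite{Bar}. By \cite{ERRS} it cannot be computed efficiently from an oracle. We show that, under rETH, an explicit P-representation does not suffice either.

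The quantity $\sqrt{sn}$ is known from ellipsoidal rounding \cite{BF}. Huang and Rudelson \cite{HR} proved a nearly linear lower bound for approximating non-symmetric bodies by polytopes with few vertices. Exact containment is hard already for explicit polytopes \cite{FO}. For cutting plane methods with additive guarantees for \eqref{DC}, whose iteration bounds are exponential in the dimension, see \cite{PU,Pir}.

Section 2 constructs the evaluation points. Section 3 applies them to the solution of \eqref{DC} and to the existence test. The lower bounds are proved in Section 4.

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The polytope $K$ is taken to be full-dimensional, which can be achieved by passing to its affine hull.

\section{Approximation of the feasible set}

The first half of the main result is the following.

\begin{theorem}\label{th1}
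Let $K\subseteq\R^n$ be a polytope of asymmetry $s$, given by a P-representation of length $N$. In deterministic polynomial time one can compute a set $\cP\subseteq K$ of $O(n)$ points, a point $c\in\conv\cP$ and a number $\lambda=O((sn^3\log N)^{1/4})$ such that
\begin{equation}\label{incl}
K-c\subseteq\lambda(\conv\cP-c).
\end{equation}
Without a bound on the running time, $\lambda=O(\sqrt{sn})$ can be achieved. The value of $s$ need not be known.
\end{theorem}

We prepare the proof by three propositions. The first is the classical determinant argument of optimal design \cite{KW}.

\begin{proposition}\label{pdet}
Let $\mathcal M$ be a convex set of symmetric $p\times p$ matrices. Let $M\in\mathcal M$ be positive definite with $\det M'\le1.4\det M$ for all positive definite $M'\in\mathcal M$. Then $z^TM^{-1}z\le3p$ whenever $zz^T\in\mathcal M$.
\end{proposition}
\begin{proof}
For $M'=(pM+zz^T)/(p+1)$ we have $\det M'/\det M\ge(1+z^TM^{-1}z/p)/e$, and $4/e>1.4$.
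\end{proof}

Below, $\mathcal M$ is a rational polytope with a P-representation and a positive definite member. A suitable $M$ is then found in polynomial time by maximizing the concave function $\log\det$ up to a constant error \cite{GLS}.

The second proposition accounts for the asymmetry.

\begin{proposition}\label{pref}
Let $0\in K$ and let $v_1,\dots,v_m\in K$ span $\R^n$. In polynomial time one can compute a positive definite matrix $W$, a set $\cP_0\subseteq K$ of $O(n)$ points and $c\in\conv\cP_0$ with the following properties.
\begin{enumerate}[(i)]
\item $v_i^TW^{-1}v_i\le30n$ for all $i$.
\item If $\cP\supseteq\cP_0$ is finite, $y\in\R^n$ and $\Delta=\max_{p\in\cP}\ip y{p-c}$, then
\[
\max_{p\in\cP}\ip yp\le3\Delta\qquad\text{and}\qquad y^TWy\le27s\Delta^2.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Proposition \ref{pdet} gives convex weights $w_i$ for which $\sum_iw_iv_iv_i^T$ satisfies (i) with the bound $3n$. By \cite{BSS}, any sum $M=\sum_iz_iz_i^T$ in dimension $p$ can be reweighted in deterministic polynomial time, using $O(p)$ non-zero weights, so that the new sum lies between $M$ and $10M$. Apply this to $z_i=\sqrt{w_i}\,(1,v_i)$. The resulting weights of the $v_i$ have sum at most $10$. After normalization we have convex weights, again called $w_i$, with support $J$ of size $O(n)$, such that $W=\sum_iw_iv_iv_i^T$ satisfies (i).

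Next, maximize $\beta\in[0,1]$ over all $(\beta,t)\in\R\times\R^n$ such that $v_i'=t-\beta v_i\in K$ for all $i\in J$. This is a linear program, and its optimal value is at least $1/s$. Put
\[
c_0=\frac{t}{1+\beta}=\frac{v_i'+\beta v_i}{1+\beta},\qquad \bar v=\sum_iw_iv_i,\qquad c=\frac{0+\bar v+c_0}3,
\]
and $\cP_0=\{0\}\cup\{v_i,v_i'\mid i\in J\}$.

The affine function $\zeta(x)=\max_{p\in\cP}\ip yp-\ip yx$ is non-negative on $\conv\cP$, and $\zeta(c)=\Delta$. Hence $\zeta(0)$, $\zeta(\bar v)$ and $\zeta(c_0)$ are at most $3\Delta$. The bound on $\zeta(0)$ is the first claim in (ii). The bound on $\zeta(c_0)$ gives $\zeta(v_i)\le3(1+1/\beta)\Delta$ for $i\in J$. Therefore
\[
y^TWy=\sum_iw_i\bigl(\zeta(0)-\zeta(v_i)\bigr)^2\le\zeta(0)^2+\zeta(\bar v)\max_{i\in J}\zeta(v_i)\le27\Delta^2/\beta\le27s\Delta^2.\qedhere
\]
\end{proof}

We now use the P-representation. After bounding all variables by a large box and adding a coordinate $z_0$, we can write
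\[
K=\{\Pi z\mid z\in C,\ z_0=1\},\qquad C=\{z\mid\ip{b_i}z\ge0,\ i=1,\dots,m\},
\]
where $m=O(N)$, $\Pi$ is linear, and $z_0>0$ for all $z\in C\setminus\{0\}$. Let $e_0$ be the unit vector of the coordinate $z_0$. Following \cite{SA,LS}, we linearize the products of pairs of constraints:
\[
\mathcal Y=\{Y=Y^T\mid Y_{00}=1,\ b_i^TYb_j\ge0\text{ for all }i,j\}.
\]
This set is bounded, because the $b_i$ span the space and $e_0$ is a combination of them with strictly positive coefficients. For $Y\in\mathcal Y$ put
\[
\mu=\Pi Ye_0,\qquad\Sigma=\Pi Y\Pi^T-\mu\mu^T.
\]

\begin{proposition}\label{prlt}
From $Y\in\mathcal Y$ one can compute $v_1,\dots,v_m\in K$ such that, for all $y\in\R^n$,
\[
\max_i|\ip{v_i-\mu}y|\le1\quad\Longrightarrow\quad\mu+\Sigma y\in K.
\]
\end{proposition}
\begin{proof}
We have $Yb_i\in C$. Hence $t_i=(Yb_i)_0\ge0$, and $t_i=0$ implies $Yb_i=0$. Put $v_i=\Pi Yb_i/t_i$ if $t_i>0$, and take any $v_i\in K$ otherwise. The vector $z=Y\bigl((1-\ip\mu y)e_0+\Pi^Ty\bigr)$ satisfies
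\[
z_0=1,\qquad\ip{b_i}z=t_i\bigl(1+\ip{v_i-\mu}y\bigr)\ge0,\qquad\Pi z=\mu+\Sigma y.\qedhere
\]
\end{proof}

Thus $K$ contains a polytope with few vertices together with an image of its symmetrized polar. In directions where the first is thin, the second is thick. We take evaluation points from both.

\begin{proof}[Proof of Theorem \ref{th1}]
Apply Proposition \ref{pdet} to the matrices
\[
\begin{pmatrix}1&\mu^T\\ \mu&\Pi Y\Pi^T\end{pmatrix},\qquad Y\in\mathcal Y.
\]
They include $(1,x)(1,x)^T$ for all $x\in K$. We obtain $Y$ such that $\Sigma$ is positive definite and $1+(x-\mu)^T\Sigma^{-1}(x-\mu)\le3(n+1)$ on $K$. Translate $K$ so that $\mu=0$. Then
\begin{equation}\label{outer}
|\ip yx|\le\sqrt{6n\,y^T\Sigma y}\qquad(x\in K,\ y\in\R^n).
\end{equation}
Let $v_1,\dots,v_m$ be as in Proposition \ref{prlt}, which also shows $0\in K$. These points span $\R^n$, since otherwise $K$ would contain a line. Let $W$, $\cP_0$ and $c$ be as in Proposition \ref{pref}. From an $LDL^T$ factorization compute a rational matrix $T$ with $\frac14W^{-1}\preceq TT^T\preceq W^{-1}$. Then $\|T^Tv_i\|^2\le30n$ for all $i$.

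Let $n'$ be the power of two with $n\le n'<2n$. Take $n$ rows of a Hadamard matrix of order $n'$ and multiply each by a sign, as in \cite{AC}. The columns $\xi_1,\dots,\xi_{n'}\in\{\pm1\}^n$ satisfy $\sum_j\xi_j\xi_j^T=n'I$. Hence $\max_j|\ip{\xi_j}u|\ge\|u\|$ for all $u$. For random signs, Hoeffding's inequality gives
\[
\rho:=\max_{i,j}|\ip{T^Tv_i}{\xi_j}|=O(\sqrt{n\log N})
\]
with probability at least $1/2$. The method of conditional expectations finds such signs deterministically. By Proposition \ref{prlt},
\[
\cP=\cP_0\cup\{\pm\Sigma T\xi_j/\rho\mid j=1,\dots,n'\}\subseteq K.
\]

Fix $y$ and let $\Delta=\max_{p\in\cP}\ip y{p-c}$. Proposition \ref{pref} (ii) yields
\[
3\Delta\ge\frac{\|T^T\Sigma y\|}{\rho}\ge\frac{\|W^{-1/2}\Sigma y\|}{2\rho}
\qquad\text{and}\qquad\|W^{1/2}y\|\le\sqrt{27s}\,\Delta.
\]
By the Cauchy--Schwarz inequality, $y^T\Sigma y\le32\rho\sqrt s\,\Delta^2$. Since $c\in K$, \eqref{outer} gives
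\[
\ip y{x-c}\le28\sqrt{n\rho}\,s^{1/4}\Delta\qquad(x\in K).
\]
As $y$ is arbitrary, this is \eqref{incl} with $\lambda=O((sn^3\log N)^{1/4})$. The estimate remains true with the computed number $1/\beta\le s$ in place of $s$.

If time is not limited, translate $K$ so that $0\in K$ and apply Proposition \ref{pref} to all vertices of $K$. With $\cP=\cP_0$ we get $\ip y{x-c}\le2\sqrt{30n\,y^TWy}=O(\sqrt{sn})\Delta$ for $x\in K$.
\end{proof}

\section{Solution procedure and existence test}

\subsection{The case of $g$ being polyhedral}

We treat \eqref{CM} in two steps.
\begin{itemize}
\item[(1)] Compute $\cP$, $c$ and $\lambda$ by Theorem \ref{th1}. This step does not involve $f$.
\item[(2)] Evaluate $f$ on $\cP$ and return a best point $x$, together with $c$.
\end{itemize}

\begin{corollary}\label{csol}
For every quasi-concave $f\colon\R^n\to\R\cup\{-\infty\}$, this procedure returns a $\lambda$-solution with $\lambda=O((sn^3\log N)^{1/4})$ after $O(n)$ evaluations. Moreover, $\min_{p\in\cP}f(c+\lambda(p-c))$ is a lower bound for the optimal value.
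\end{corollary}
\begin{proof}
A quasi-concave function attains its minimum over the convex hull of a finite set at a point of that set. Both claims now follow from \eqref{incl}.
\end{proof}

We turn to the existence test. Let $g$ and $h$ be finite convex functions whose recession functions $g^\infty$ and $h^\infty$ are norms. Sums of distance functions, as in the location problem of \cite{DL}, are of this type. Put
\[
\kappa=\max_{x\ne0}\frac{h^\infty(x)}{g^\infty(x)}.
\]
The criterion $0^+\epi g\subseteq0^+\epi h$ of \cite{DL} reads $\kappa\le1$. Thus, for polyhedral $g$ and $t>0$, the function $tg-h$ attains its minimum if and only if $t\ge\kappa$. A number $\hat\kappa$ with $\hat\kappa\le\kappa\le\lambda\hat\kappa$ is called a \emph{$\lambda$-estimate}. It disproves existence for \eqref{DC} if $\hat\kappa>1$ and proves existence if $\lambda\hat\kappa<1$.

\begin{corollary}\label{cex}
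Given a P-representation of $\epi g$, one can compute an $O(n^{3/4}\log^{1/4}N)$-estimate of $\kappa$ in polynomial time with $O(n)$ evaluations of $h^\infty$.
\end{corollary}
\begin{proof}
Setting the right-hand side of the representation to zero gives a representation of $\epi g^\infty$, and hence of the unit ball $K$ of $g^\infty$. Here $s=1$, and \eqref{incl} gives $K=\frac12(K-K)\subseteq\lambda\conv(\cP\cup-\cP)$. Take $\hat\kappa=\max_{p\in\cP}h^\infty(p)$.
\end{proof}

\subsection{The case of $h$ being polyhedral}\label{sdual}

If $h$ is finite and polyhedral, the conjugate $h^*$ has bounded domain, and linear programming duality provides a P-representation of it. Corollary \ref{csol} then applies to the Toland--Singer dual problem $\min\,[h^*-g^*]$.

For the existence test, let $g^\circ$ and $h^\circ$ be the dual norms of $g^\infty$ and $h^\infty$. They are the gauges of $\dom g^*$ and $\dom h^*$, and $\kappa=\max_{y\ne0}g^\circ(y)/h^\circ(y)$. Hence Corollary \ref{cex} yields an estimate of the same quality from $O(n)$ evaluations of $g^\circ$. It still decides existence as described, because $g-h$ is coercive for $\kappa<1$ and unbounded below for $\kappa>1$.

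\section{Optimality of the procedure}

The second half of the main result shows that the exponents cannot be improved. Algorithms may be randomized and adaptive. They may evaluate the unknown function at arbitrary rational points, and each evaluation also returns a sub- or supergradient. They must succeed with probability at least $2/3$ on every instance.

\begin{theorem}\label{th2}
For every $\theta\in[0,1]$ and $\varepsilon\in(0,1/4)$ there is $\delta>0$ such that the following holds for algorithms with at most $2^{n^\delta}$ evaluations, even if only instances with $\log N\le n^\varepsilon$ are considered.
\begin{enumerate}[(i)]
\item Under rETH, no polynomial-time algorithm finds $n^{(3+\theta)/4-\varepsilon}$-solutions of \eqref{CM} for all polytopes with $s\le n^\theta$ and all finite concave functions.
\item No algorithm, whatever its running time, finds $n^{(1+\theta)/2-\varepsilon}$-solutions for all these instances.
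\item Under rETH, no polynomial-time algorithm finds $n^{3/4-\varepsilon}$-estimates of $\kappa$, either in the setting of Corollary \ref{cex} or in that of Section \ref{sdual}.
\end{enumerate}
\end{theorem}

\subsection{Reduction to a sampling problem}

A \emph{sampler} is a randomized algorithm that receives a P-representation of a polytope $K=-K\subseteq\R^d$ and returns a list of points of $K$. It \emph{misses $K$ by the factor $\gamma$} if there is a rational vector $y$ with $\|y\|\le d$ and $\max_{x\in K}\ip yx\ge\gamma$ such that, with probability at least $0.9$, all returned points $q$ satisfy $|\ip yq|\le1$.

\begin{theorem}\label{th3}
Assume rETH. For every $\varepsilon\in(0,1/4)$ there is $\delta>0$ with the following property. For every polynomial-time sampler returning at most $2^{d^\delta}$ points, there are polytopes of arbitrarily large dimension $d$, with $\log N\le d^\varepsilon$, which it misses by the factor $d^{3/4-\varepsilon}$.
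\end{theorem}

We first deduce Theorem \ref{th2}. Theorem \ref{th3} is proved in the next two subsections.

\begin{proof}[Proof of Theorem \ref{th2}]
(i) After decreasing $\theta$ and $\varepsilon$ slightly, we can assume that $\theta<1$ is rational. For $K=-K\subseteq\R^d$ let $b=\max\{1,\lfloor(d^\theta/2)^{1/(1-\theta)}\rfloor\}$ and form the join of $b$ copies of $K$,
\[
K_b=\Bigl\{(t_j,x_j)_{j=1}^b\ \Big|\ t_j\ge0,\ \sum_jt_j=1,\ x_j\in t_jK\Bigr\}.
\]
We work in its affine hull, which has dimension $n=b(d+1)-1$. Thus $b=\Theta(n^\theta)$ and $d=\Theta(n^{1-\theta})$. The map $(t_j,x_j)_j\mapsto(2-t_j,-x_j)_j/(2b-1)$ sends $K_b$ into itself, so $K_b$ has asymmetry at most $2b-1\le n^\theta$. A P-representation of $K_b$ can be written down in polynomial time.

Let $f_0(p)$ be $-2d^2$ times the distance from $p$ to $K_b$ in the maximum norm. This concave function can be evaluated by linear programming. Given an algorithm for \eqref{CM}, define a sampler as follows. Run the algorithm on $(K_b,f_0)$. Record a nearest point of $K_b$ for each query, and record the outputs $x$ and $c$, which we may assume to lie in $K_b$. For each recorded point return all $x_j/t_j$ with $t_j>0$.

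For small enough $\delta$, Theorem \ref{th3} with $\varepsilon/2$ applies to this sampler. So it misses some $K$ of large dimension by the factor $\gamma=d^{3/4-\varepsilon/2}$, and the representation of $K_b$ satisfies $\log N\le n^\varepsilon$. With the corresponding vector $y$ put
\[
\varphi_j=\ip y{x_j}-t_j,\qquad f_j=\min\{f_0,\ 1/b-\varphi_j\}\qquad(j=1,\dots,b).
\]
With probability at least $0.9$, all recorded points satisfy $-2t_j\le\varphi_j\le0$ for all $j$. Assume this event. The Lipschitz constant of $\varphi_j$ is at most $2d^2$, so $\varphi_j(p)\le-f_0(p)$ at every query $p$. Hence $f_j=f_0$ near every query, the run on $f_j$ coincides with the run on $f_0$, and $f_j(x)=0$.

For at least nine tenths of the indices $j$, the center $c$ has $t_j\le10/b$, and so $\varphi_j(c)\ge-20/b$. Choose $p^*\in K_b$ with $\varphi_j(p^*)\ge\gamma-1$. If $1\le\lambda<b(\gamma-1)/21$, the point $z=c+(p^*-c)/\lambda$ satisfies
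\[
\varphi_j(z)\ge-\frac{20}b+\frac{\gamma-1}\lambda>\frac1b .
\]
Then $f_j(z)<0=f_j(x)$, so $(x,c)$ is not a $\lambda$-solution. By averaging, there is a $j$ for which the algorithm fails on $f_j$ with probability at least $0.81$. Since $b\gamma=\Omega(n^{(3+\theta)/4-\varepsilon/2})$, statement (i) follows.

(ii) Let $K=[-1,1]^d$, and let a sampler return at most $Q$ points. For a random sign vector $\xi$, Hoeffding's inequality shows that all returned points satisfy $|\ip\xi q|\le\sqrt{2d\ln(20Q)}$ with probability at least $0.9$. This remains true for some fixed $\xi$. Thus every sampler misses the cube by a factor $\Omega(\sqrt{d/\ln(20Q)})$. Use this in place of Theorem \ref{th3} in the proof of (i).

(iii) Let $g$ be the norm with unit ball $K$. Define a sampler by running the algorithm with $h=g$ and returning $p/g(p)$ for every query $p\ne0$. It misses some $K$ by the factor $\gamma=n^{3/4-\varepsilon/2}$. With probability at least $0.9$ the run is unchanged if $h$ is replaced by $\max\{g,\frac12|\ip y\cdot|\}$, where the subgradient $0$ is reported at the origin. The two instances have $\kappa=1$ and $\kappa\ge\gamma/2$. No number is an $n^{3/4-\varepsilon}$-estimate for both, so the two success probabilities add up to at most $1.1$. Passing to dual norms gives the statement for Section \ref{sdual}.
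\end{proof}

\subsection{The polytope of a formula}

We encode a formula by overlapping random views of an assignment, an idea used by Dinur and Manurangsi \cite{DM} for constraint satisfaction. The views carry consistent local distributions, as in \cite{SA}.

Let $\Phi$ be a 3-CNF formula with $m$ variables and no repeated clauses. Let $k$ be the least even integer with $k^3/4\ge m$. Then $\Phi$ has at most $k^9$ clauses. Fix an even integer $\nu\ge4/\varepsilon$ and put
\[
V=k^\nu,\qquad d=V^2,\qquad r=\lceil10\log_2V\rceil .
\]
Throughout, $k$ is large and constants may depend on $\nu$.

\paragraph{Arrays.}
Consider $k\times k$ arrays with entries in the field $\F$ of order $2^k$, which we identify with $\F_2^k$. A \emph{line} is a row or a column. A \emph{codeword} is the vector of values of a polynomial of degree less than $k/2$ at $k$ fixed elements of $\F$. Any $k/2$ entries determine a codeword. A truth assignment is stored in the upper left $k/2\times k/2$ cells, with $k$ variables per cell. It extends to an array all of whose lines are codewords. If the assignment satisfies $\Phi$, we call this array a \emph{witness}.

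For a set $S$ of cells, a map $a\colon S\to\F$ is \emph{legal} if it is a codeword on every line contained in $S$ and satisfies every clause whose variables are all stored in $S$. Restrictions of legal maps are legal.

\paragraph{Views.}
Take a complete bipartite graph with $V$ vertices on each side. Each left vertex $u$ draws $r$ rows and each right vertex $v$ draws $r$ columns, independently and uniformly. Let $S_u$ and $S_v$ be the unions of these lines. For an edge put $S_{uv}=S_u\cap S_v$. A set of cells is \emph{dense} if it has more than $3k^2/4$ elements.

\begin{proposition}\label{pcover}
With probability $1-o(1)$ the following holds. For every set $\Omega$ of cells that is not dense, there is a set $\Gamma$ of at most $2k^2$ vertices which meets every edge $uv$ with $S_{uv}\subseteq\Omega$ and contains every vertex $p$ with $S_p\subseteq\Omega$.
\end{proposition}
\begin{proof}
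Fix $\Omega$ and a matching with $k^2$ edges. For each of its edges $uv$, pair the $i$-th row of $u$ with the $i$-th column of $v$. This gives $rk^2$ independent uniform cells. Hence the probability that, for some $\Omega$ and some such matching, all sets $S_{uv}$ lie in $\Omega$ is at most $(2V^2(3/4)^r)^{k^2}=o(1)$.

Outside this event, let $\Gamma$ be the vertex set of a maximal matching among the edges with $S_{uv}\subseteq\Omega$. A vertex with $S_p\subseteq\Omega$ lies on $V>2k^2$ such edges and therefore belongs to $\Gamma$.
\end{proof}

From now on the views are fixed and have this property.

\paragraph{A decoder.}
Suppose we are given a list $L_\sigma\subseteq\F$ for each cell $\sigma$, a linear map $\psi\colon\F_2^k\to\F_2^{t}$ for some $t$, and a $k\times k$ array $\omega$ with entries in $\F_2^t$. Put
\[
\Omega(\omega)=\{\sigma\mid\omega_\sigma\in\psi(L_\sigma)\}.
\]
If $\Omega(\omega)$ is dense, at least $k/2$ rows have at least $k/2$ cells in $\Omega(\omega)$. We then define an array $D(\omega)$ in three steps.
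\begin{itemize}
\item[(1)] Give each $\sigma\in\Omega(\omega)$ the first value in $L_\sigma$ that is mapped to $\omega_\sigma$.
\item[(2)] Select the first $k/2$ of the rows just mentioned, and interpolate each from its first $k/2$ cells in $\Omega(\omega)$.
\item[(3)] Interpolate every column from the selected rows.
\end{itemize}
A value $\xi\in\F$ \emph{collides} at $\sigma$ if $\psi(\xi)=\psi(\xi')$ for some $\xi'\in L_\sigma\setminus\{\xi\}$. If $\omega_\sigma=\psi(\xi)$, $\sigma\in\Omega(\omega)$ and $\xi$ does not collide, step (1) recovers $\xi$. For uniformly random $\psi$, a fixed value collides with probability at most $|L_\sigma|2^{-t}$.

\paragraph{The linear system.}
Let $S$ range over the sets of cells that can be covered by $r$ lines, and let $\psi$ range over the linear maps $\F_2^k\to\F_2^r$. The unknowns are
\begin{itemize}
\item probability distributions $\pi_S$ on the legal maps $a\colon S\to\F$;
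\item probability distributions $\pi_{S,\psi}$ on pairs $(a,\omega)$, where $a$ is legal on $S$, and $\omega$ is a full array over $\F_2^r$ with $\omega_\sigma=\psi(a_\sigma)$ for $\sigma\in S$.
\end{itemize}
We require that $a$ has law $\pi_S$ under $\pi_{S,\psi}$, and that $(a|_{S'},\omega)$ has law $\pi_{S',\psi}$ for $S'\subseteq S$. In particular, for fixed $\psi$ the law of $\omega$ does not depend on $S$. This linear system has size $2^{O(rk^2)}=2^{O(k^2\log k)}$. A witness gives a solution consisting of point masses. If there is no solution, $\Phi$ is unsatisfiable, so we assume that there is one.

A \emph{label} is a pair $(p,a)$, where $p$ is a vertex or an edge and $a$ is legal on $S_p$. Let $I$ be the set of labels. A solution defines $x\in\R^I$ by
\[
x_{p,a}=\pi_{S_p}(a)\ \text{ for vertices }p,\qquad x_{p,a}=V^{-1/2}\pi_{S_p}(a)\ \text{ for edges }p.
\]
Let $X$ be the polytope of these vectors. A witness $w$ gives a point $F(w)\in X$ with
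\[
\|F(w)\|^2=3V,\qquad\|F(w)\|_1\le2V^{3/2}.
\]

\begin{proposition}\label{psound}
If $\Phi$ is unsatisfiable, then $\|x\|\le3k$ for all $x\in X$.
\end{proposition}
\begin{proof}
Fix a solution. Let $L_\sigma$ consist of the values that have probability at least $1/V$ under $\pi_{\{\sigma\}}$. Then $|L_\sigma|\le V$. By averaging, there is a $\psi$ for which the probabilities that $a_\sigma$ collides, summed over all cells, are at most $\chi=k^2V^{-9}$. Fix this $\psi$, and let $\mathcal D$ be the event that $\Omega(\omega)$ is dense.

Consider $\pi_{S,\psi}$ for a row $S$. If $\mathcal D$ holds, the row is selected and no collision occurs, then $a$ agrees with $D(\omega)$ on the row. So for every cell $\sigma$ the event
\[
\mathcal D\text{ holds},\quad\text{the row of }\sigma\text{ is selected},\quad a_\sigma\ne D(\omega)_\sigma
\]
has probability at most $\chi$. This event depends only on $(a_\sigma,\omega)$, so the bound also holds in the distribution of the column through $\sigma$. On that column $a$ and $D(\omega)$ are codewords. Hence the probability that $\mathcal D$ holds and they differ is at most $k\chi$.

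Now pass to the distribution of the at most three cells of a clause. There $a$ satisfies the clause. So the probability that $\mathcal D$ holds and $D(\omega)$ violates this clause is at most $3k\chi$. Every array violates some clause. It follows that $\Pr(\mathcal D)\le3k^{10}\chi\le1/(3V)$.

A map $a$ with an entry outside the lists has probability less than $1/V$. If all its entries are listed, then $S\subseteq\Omega(\omega)$. Thus
\[
\sum_a\pi_S(a)^2\le1/V+\Pr\bigl(S\subseteq\Omega(\omega)\bigr).
\]
Sum this over the vertices with weight $1$ and over the edges with weight $1/V$. The total weight is $3V$. If $\Omega(\omega)$ is not dense, Proposition \ref{pcover} shows that at most $2k^2$ vertices and $2k^2V$ edges have $S_p\subseteq\Omega(\omega)$. Therefore $\|x\|^2\le3+4k^2+3V\Pr(\mathcal D)\le9k^2$.
\end{proof}

\paragraph{The hidden direction.}
Let $J$ now denote the diagonal matrix with entries $1$ at vertex labels and $-1$ at edge labels. Let $e_{p,a}$ be the unit vectors of $\R^I$. The set $\cA$ of \emph{atoms} consists of the vectors $V^{-1/2}e_{p,a}$ for edge labels and the \emph{stars}
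\[
e_{p,a}+V^{-1/2}\sum_{\text{edges }p'\ni p}e_{p',\,a|_{S_{p'}}}
\]
for vertex labels. The next proposition says that $JF(w)$ is well aligned with $F(w)$ but almost orthogonal to every atom.

\begin{proposition}\label{patom}
Let $w$ be a witness and $F=F(w)$. Then $\ip F{JF}=V$, and $|\ip F{J\alpha}|\le2k^2/V$ for all $\alpha\in\cA$.
\end{proposition}
\begin{proof}
We have $\ip F{JF}=2V-V^2/V=V$. An edge atom gives $0$ or $-1/V$. Consider the star of $(u,a)$ for a left vertex $u$; right vertices are treated in the same way. If $a=w|_{S_u}$, the inner product is $1-V/V=0$. Otherwise it is $-1/V$ times the number of $v$ for which $a$ and $w$ agree on $S_{uv}$. On some row of $u$, the maps $a$ and $w$ are distinct codewords, so they agree there in fewer than $k/2$ columns. The union $\Omega$ of these columns is not dense, and every such $v$ has $S_v\subseteq\Omega$. Apply Proposition \ref{pcover}.
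\end{proof}

Let $Z$ be a $d\times I$ matrix with independent uniform entries $\pm1/V$. Its columns $Z_i$, $i\in I$, are unit vectors. With $\tau=5k^2/\sqrt V$ we define
\[
K(Z)=\bigl\{q\in Z\conv(X\cup-X)+[-1/V,1/V]^d\ \big|\ |\ip q{ZJ\alpha}|\le\tau\text{ for all }\alpha\in\cA\bigr\}.
\]
This polytope is symmetric and full-dimensional. A P-representation can be constructed in time $2^{O(k^2\log k)}$, so $\log N\le k^3\le d^\varepsilon$.

\begin{proposition}\label{pproj}
Each of the following holds with probability $1-o(1)$ over $Z$.
\begin{enumerate}[(i)]
\item If $\Phi$ is unsatisfiable, then $\|q\|\le k^3$ for all $q\in K(Z)$.
\item If $w$ is a fixed witness and $F=F(w)$, then $ZF\in K(Z)$ and $\ip{ZF}{ZJF}\ge V/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The sub-gaussian Chevet inequality \cite[Theorem 8.7.1]{Ver} gives, for a standard Gaussian vector $\mathbf g$ and an absolute constant $C$,
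\[
\E\max_{x\in X}\|Zx\|\le C\Bigl(\max_{x\in X}\|x\|+d^{-1/2}\,\E\max_{x\in X}\ip{\mathbf g}x\Bigr).
\]
Every $x\in X$ is a sum of $2V$ terms: a convex combination of stars for each left vertex and a convex combination of unit vectors for each right vertex. Stars have length $\sqrt2$. So the last expectation is $O(V\sqrt{\log|I|})$. By Proposition \ref{psound} the right-hand side is $O(k^2)$. The added cube has radius $1$, and Markov's inequality gives the claim.

(ii) For fixed $x,x'$, the number $\ip{Zx}{Zx'}$ is an average of $d$ independent variables with mean $\ip x{x'}$ and sub-exponential norm $O(\|x\|\|x'\|)$. By Bernstein's inequality, it deviates from its mean by more than $k^2\|x\|\|x'\|/V$ with probability $e^{-\Omega(k^4)}$. Apply this with $x=F$ and $x'\in J\cA\cup\{JF\}$. These are $2^{O(k^2\log k)}$ pairs. Proposition \ref{patom} gives
\[
|\ip{ZF}{ZJ\alpha}|\le\frac{2k^2+k^2\sqrt{6V}}V\le\tau,\qquad\ip{ZF}{ZJF}\ge V-3k^2\ge V/2.\qedhere
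\]
\end{proof}

\subsection{Recovering a witness from a sampler}

A point that detects the direction $ZJF$ may be short, and its correlation with each single column of $Z$ may be far below the noise. We therefore do not decode from one point. We run the sampler on many correlated matrices $Z$ and measure which columns influence its output. Decoding from influences is a standard tool in hardness of approximation, see \cite{KKMO,OD}. Here it is applied to the algorithm itself.

\begin{proof}[Proof of Theorem \ref{th3}]
Put $\delta=1/(4\nu)$, so that $d^\delta=\sqrt k$. Suppose a polynomial-time sampler returns at most $2^{d^\delta}$ points and, for large $d$, misses no polytope with $\log N\le d^\varepsilon$ by the factor $d^{3/4-\varepsilon}$. We will decide the satisfiability of $\Phi$ in time $2^{o(m)}$. Let
\[
\ell=2\lceil\sqrt k\rceil,\qquad Q=2^{\ell/2},\qquad\eta=V^{-4\ell}.
\]

\emph{Influences.}
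Run the sampler on $K(Z)$ and pad its list with zeros to length $Q$. Choose a uniformly random entry, replace it by $0$ if its length exceeds $k^3$, and divide it by $k^3$. This defines a random vector $\bar q$ with $\|\bar q\|\le1$. Let
\[
G(Z)=\E[\bar q^{\otimes\ell}\mid Z],
\]
so that $\|G(Z)\|\le1$. Write $G=\sum_{U\subseteq I}G_U$ for the orthogonal (Efron--Stein) decomposition with respect to the independent columns of $Z$, see \cite[Section 8.3]{OD}. Thus $\E[G\mid Z_i,\,i\in U]=\sum_{U'\subseteq U}G_{U'}$. Define
\[
\Inf_i=\sum_{U\ni i}2^{-|U|}\,\E\|G_U\|^2\qquad(i\in I).
\]
Since $|U|2^{-|U|}\le1/2$, we have $\sum_i\Inf_i\le1/2$.

Let $Z'$ arise from $Z$ by resampling each column with probability $1/2$. Let $Z''$ arise in the same way, except that column $i$ is always resampled. Then
\[
\Inf_i=\E\ip{G(Z)}{G(Z')}-\E\ip{G(Z)}{G(Z'')}=\E\ip{\bar q}{\bar q'}^\ell-\E\ip{\bar q}{\bar q''}^\ell,
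\]
where $\bar q,\bar q',\bar q''$ come from runs with independent coins. So $O(|I|\eta^{-2}\log|I|)$ runs suffice to estimate all influences within $\eta/4$, with probability $1-o(1)$. Let $H$ be the set of labels with estimate at least $3\eta/4$. If the estimates are accurate, then
\begin{equation}\label{list}
|H|\le1/\eta\qquad\text{and}\qquad\Inf_i\le\eta\ \text{ for }i\notin H.
\end{equation}

\emph{Labels outside $H$ contribute only noise.}
Assume \eqref{list}. Let $z\in\R^I$ vanish on $H$ and satisfy $\|z\|^2\le3V$ and $\|z\|_1\le2V^{3/2}$. We claim that, for a fresh matrix $Z$ and a fresh run,
\begin{equation}\label{moment}
\E\ip{\bar q}{Zz}^\ell\le(k/\sqrt V)^\ell.
\end{equation}
The left-hand side equals
\[
\sum_{i_1,\dots,i_\ell\notin H}z_{i_1}\cdots z_{i_\ell}\,\E\ip{G(Z)}{Z_{i_1}\otimes\dots\otimes Z_{i_\ell}}.
\]
Consider one term and let $U=\{i_1,\dots,i_\ell\}$. The tensor product has norm $1$ and depends only on the columns in $U$. Hence replacing $G(Z)$ by $\E G$ changes the expectation by at most
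\[
\Bigl(\sum_{\emptyset\ne U'\subseteq U}\E\|G_{U'}\|^2\Bigr)^{1/2}\le\Bigl(2^\ell\sum_{i\in U}\Inf_i\Bigr)^{1/2}\le2^\ell\sqrt\eta .
\]
The whole sum changes by at most $(2\|z\|_1)^\ell\sqrt\eta\le(4/\sqrt V)^\ell$. After the replacement it equals $\E\ip{\tilde q}{Zz}^\ell$, where $\tilde q$ is a copy of $\bar q$ independent of $Z$. Given $\tilde q$, this inner product is a Rademacher sum of variance at most $3V/d=3/V$. Its $\ell$-th moment is at most $(3\ell/V)^{\ell/2}$. This proves \eqref{moment}.

By Markov's inequality, with probability at least $1-Q2^{-\ell}=1-o(1)$,
\begin{equation}\label{noise}
|\ip q{Zz}|\le2k^4/\sqrt V\qquad\text{for all returned points $q$ with }\|q\|\le k^3.
\end{equation}

\emph{The satisfiability test.}
Draw the views, and reject if the linear system has no solution. Otherwise proceed as follows.
\begin{itemize}
\item[(1)] Draw $Z$ and run the sampler on $K(Z)$. Accept if it returns a point longer than $k^3$.
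\item[(2)] Compute $H$. Let $L_\sigma$ be the set of values that labels in $H$ assign to the cell $\sigma$.
\item[(3)] Draw a linear map $\psi\colon\F_2^k\to\F_2^t$ with $t=\lceil5\ell\log_2V\rceil$. For every array $\omega$ over $\F_2^t$ with dense $\Omega(\omega)$, compute $D(\omega)$. Accept if one of these arrays stores a satisfying assignment, and reject otherwise.
\end{itemize}
There are $2^{tk^2}$ arrays $\omega$, and the total time is $2^{O(k^{5/2}\log k)}=2^{o(m)}$. By Propositions \ref{pcover} and \ref{pproj} (i), an unsatisfiable formula is accepted with probability $o(1)$.

Now let $w$ be a witness and $F=F(w)$. Fix views as in Proposition \ref{pcover}. We show that the test accepts with probability at least $0.01$. We may assume that step (1) accepts with probability less than $0.01$. Let $H$ be any set satisfying \eqref{list}. We claim that
\[
\Omega=\{\sigma\mid w_\sigma\in L_\sigma\}
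\]
is dense.

Suppose it is not, and take $\Gamma$ from Proposition \ref{pcover}. Let $F'$ be the restriction of $F$ to the vertices outside $\Gamma$ and the edges with no end in $\Gamma$. For each of these, $S_p$ contains a cell outside $\Omega$, so $(p,w|_{S_p})\notin H$. Hence \eqref{noise} applies to $z=JF'$.

The difference $F-F'$ is the sum of the stars of $(p,w|_{S_p})$ over $p\in\Gamma$, minus one edge atom for each edge with both ends in $\Gamma$. These are at most $2k^2+k^4$ atoms, and each satisfies $|\ip q{ZJ\alpha}|\le\tau$ on $K(Z)$. Thus, with probability at least $0.99-o(1)$ over $Z$ and the run, the conclusion of Proposition \ref{pproj} (ii) holds and all returned points satisfy
\[
|\ip q{ZJF}|\le(2k^2+k^4)\tau+2k^4/\sqrt V\le k^7/\sqrt V.
\]
Fix a matrix $Z$ for which the conditional probability of this event is at least $0.9$, and put $y=k^{-7}\sqrt V\,ZJF$. Then $\|y\|\le k^{-7}\sqrt V\|F\|_1\le d$ and
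\[
\max_{x\in K(Z)}\ip yx\ge\ip y{ZF}\ge\frac{V^{3/2}}{2k^7}\ge d^{3/4-\varepsilon},
\]
because $d^\varepsilon\ge k^8$. So the sampler misses $K(Z)$ by this factor, contrary to our assumption. Hence $\Omega$ is dense.

The lists have at most $V^{4\ell}$ elements. Therefore, with probability at least $1-k^2V^{-\ell}$, no entry of $w$ collides under the map $\psi$ of step (3). For the array $\omega_\sigma=\psi(w_\sigma)$ we then have $\Omega(\omega)=\Omega$ and $D(\omega)=w$, and the test accepts.

Altogether, satisfiable formulas are accepted with probability at least $0.01-o(1)$ and unsatisfiable ones with probability $o(1)$. A constant number of repetitions contradicts rETH.
\end{proof}

\begin{remark}
The hard polytopes have representations of superpolynomial length in $n$, and the number of evaluations allowed in Theorem \ref{th2} is smaller than this length. The theorem therefore does not exclude better factors when $N$ is polynomial in $n$, or when polynomially many evaluations in $N$ are allowed. It also leaves open whether the factor $\log^{1/4}N$ in Theorem \ref{th1} is needed.
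\end{remark}

\section{Summary}

We determined the optimal approximation exponent for concave minimization over a P-represented polytope when the objective can be evaluated only a limited number of times. By Theorem \ref{th1}, $O(n)$ evaluations at points chosen in advance give the factor $O((sn^3\log N)^{1/4})$ in polynomial time. By Theorem \ref{th2}, under rETH, adaptivity, randomization, gradients and $2^{n^\delta}$ evaluations do not improve the exponent for any level of asymmetry. Unlimited computation reduces the factor to about $\sqrt{sn}$. For the primal and the dual existence test, with components that grow like norms, the optimal exponent is $3/4$.

\end{document}
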